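# Implementing shift-invariant filters on bounded-degree graphs by short products of local filters

Claude

*Autonomous unpublished manuscript*

*Abstract*—A product of $k$ directly implementable graph filters runs in $k$ rounds with one stored number per node. On a connected $n$-node graph of bounded degree, a generic filter needs $\Omega(n)$ rounds. We show that filters commuting with a symmetric shift can need far fewer. Let $\beta$ be the bottleneck ratio of the graph, which is its reciprocal edge expansion up to a factor of two. On bounded-degree planar graphs, every polynomial filter, whatever its order, and a graph Fourier transform can be implemented exactly in $O(\beta\log^5 n)$ rounds. For almost every shift, some polynomial filter needs $\beta$ rounds. On every bounded-degree graph, complex coefficients implement every polynomial filter to relative error $\varepsilon$ in $(\sqrt n+\beta)\,2^{O(\sqrt{\log(n/\varepsilon)})}$ rounds. Both upper bounds extend to all shift-invariant filters when the mean eigenvalue multiplicity is added to $\beta$. Arithmetic is assumed exact.

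## I. Introduction

The central filters of graph signal processing are those that commute with a shift matrix [2]. They include ideal band-pass filters, heat kernels and Tikhonov denoisers. The usual distributed implementation writes the filter as a polynomial in the shift and spends one round of communication per degree. An arbitrary frequency response can then take $n-1$ rounds. When the shift has repeated eigenvalues, some shift-invariant filters are not polynomials at all [5].

Node-variant and edge-variant designs shorten the recursion in numerical experiments [3], [4]. Cheng [1] proved that on a connected graph of diameter $D$, every filter is a product of $O(n^2D)$ directly implementable filters. On bounded-degree graphs, no bound covering all filters can be smaller than order $n$. This leaves open the cost of the shift-invariant filters themselves.

*Contribution:* we study this cost in the model of [1], for symmetric shifts on graphs of bounded degree. Theorem 1 gives an exact implementation whose length depends on the separators of the graph. Theorem 2 shows that it is optimal up to logarithmic factors on planar graphs, for almost every shift. Theorem 3 removes the dependence on separators, at the price of complex coefficients and a small error. For polynomial filters, the resulting bounds are $O(\sqrt n\log^2n)$ rounds on square grids, and $n^{1/2+o(1)}$ rounds on expanders at inverse-polynomial error. No node uses any auxiliary memory for signals.

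## II. Problem setup

Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge3$ nodes and maximum degree $\Delta$. Implied constants depend only on $\Delta$, and $\|\cdot\|$ is the spectral norm.

*Definition 1 (Product filters [1]).* A matrix $M$ is directly implementable, written $M\in\mathcal M_G$, if $M_{uv}=0$ whenever $u\neq v$ are not adjacent. The set of products of $k$ such matrices is $\mathcal M_G^{(k)}$. We say that its members take $k$ rounds. Coefficients are real unless stated otherwise.

*Definition 2 (Shift-invariant filters).* A shift is a real symmetric matrix $S\in\mathcal M_G$. A filter $M$ is shift-invariant if $MS=SM$, and polynomial if $M=h(S)$ for a polynomial $h$. If the eigenvalues of $S$ have multiplicities $m_1,m_2,\dots$, the mean multiplicity is
$$\mu=\frac1n\sum_i m_i^2 .$$

*Remark 1.* Write $S=U\Lambda U^T$ with $U$ orthogonal and $\Lambda$ diagonal, so that $U^T$ is a graph Fourier transform. The shift-invariant filters are the matrices $UBU^T$, where $B$ has one $m_i\times m_i$ block for each eigenvalue. They form a space of dimension $\mu n$. For a polynomial filter, $B$ is diagonal.

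*Definition 3 (Graph parameters).* Let $\partial(\mathcal A)$ count the edges leaving $\mathcal A\subset\mathcal V$. The bottleneck ratio is
$$\beta=\max_{\emptyset\ne\mathcal A\subsetneq\mathcal V}\frac{|\mathcal A|\,(n-|\mathcal A|)}{n\,\partial(\mathcal A)} .$$
The routing time $\rho$ is the least $k$ such that every permutation matrix lies in $\mathcal M_G^{(k)}$. The separator size $w$ is the least integer such that every $\mathcal W\subset\mathcal V$ has a partition $\mathcal A\cup\mathcal B\cup\mathcal X$ with $|\mathcal X|\le w$, with $|\mathcal A|,|\mathcal B|\le\frac23|\mathcal W|$, and with no edge between $\mathcal A$ and $\mathcal B$.

*Remark 2.* Planar graphs have $w=O(\sqrt n)$ [6]. They therefore have $\beta=\Omega(\sqrt n)$, as one sees by taking the larger side of a separation of $\mathcal V$.

## III. Main results

How many rounds does a shift-invariant filter need? A member of $\mathcal M_G^{(k)}$ has at most $k(\Delta+1)n$ parameters, so a generic filter needs $n/(\Delta+1)$ rounds. Shift-invariant filters have only $\mu n$ degrees of freedom, which leaves room for much shorter products. The difficulty is that an invertible filter must retain all $n$ signal values in every round, so no node is ever free to serve as workspace. Short products exist nevertheless.

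**Theorem 1 (Exact implementation).** Every shift $S$ has an orthogonal eigenvector matrix $U$ such that $U$, $U^T$ and all polynomial filters take
$$O\big((\sqrt n+w+\rho)\log^2n\big)$$
rounds. All shift-invariant filters take $O((\sqrt n+w+\rho+\mu)\log^2n)$ rounds. Moreover, $\rho=O(\beta\log^3n)$.

### A. Building blocks

The lemmas of this subsection hold over both $\mathbb R$ and $\mathbb C$. Number the nodes so that consecutive nodes are at distance at most 3. This is possible because the cube of a connected graph has a Hamiltonian path [7]. Intervals and bandwidths refer to this numbering.

Call a possibly rectangular matrix an *$s$-layer* if, after permuting rows and columns, it is a direct sum of blocks with at most $s$ rows and at most $s$ columns each. Zero rows and columns are allowed.

**Lemma 1.**

(a) A matrix that is block diagonal on intervals of at most $s$ nodes takes $O(s)$ rounds.

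(b) $\rho=O(\beta\log^3n)$.

(c) An $n\times n$ $s$-layer takes $O(s+\rho)$ rounds.

*Proof.* Any family of $2\times2$ operations on disjoint pairs of nodes at distance at most 3 takes $O(1)$ rounds. To see this, join each pair by a shortest path. Each path meets $O(1)$ others, so the paths split into $O(1)$ families of disjoint paths. For each family, swap along the paths until the two signals are adjacent, apply the operation, and swap back, as in [1].

(a) By the singular value decomposition, it suffices to treat unitary blocks. An $s\times s$ unitary matrix is reduced to triangular, hence diagonal, form by $O(s)$ steps of disjoint rotations of adjacent rows [8]: entry $(i,j)$, $i>j$, is annihilated at step $s-i+2j-1$.

(b) Every permutation is a product of two involutions, so consider a family of disjoint pairs to be swapped. Leighton and Rao [9] showed that in a bounded-degree graph of edge expansion $\alpha$, any permutation can be routed on paths of congestion and length $O(\alpha^{-1}\log n)$. Here $\alpha\ge1/(2\beta)$. Thus the pairs are joined by simple paths of length at most $L$, with at most $L$ paths through any node, where $L=O(\beta\log n)$ and $L\le n$.

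Let $b=\lceil C\log n\rceil$ with $C$ large. If $n<b$, use (a). Otherwise cut $\mathcal V$ into intervals, called cells, of between $b$ and $2b$ nodes. We use random delays [10]. Give each pair an independent uniform batch in $\{1,\dots,32\}$ and start time in $\{1,\dots,L\}$. One signal of the pair waits until the start time, follows the path at one edge per step, and then stays with its partner.

Fix a cell, a batch and a time. At most $2b$ pairs have an endpoint in the cell, and at most $2b$ other pairs are expected to be passing through it. The expected number of pairs of the batch present in the cell is therefore at most $b/8$. By the Chernoff bound, this number exceeds $b/4$ with probability at most $e^{-b/24}$. Hence, for some choice, no cell ever holds more than $b/2$ signals of one batch.

Process the batches separately, keeping each signal only in its correct cell. A cell is adjacent to $O(b)$ others, so the adjacent pairs of cells split into $O(b)$ matchings. To perform one step, go through these matchings and permute the contents of matched cells so that the required signals cross. There is room, since at most $b$ signals of the batch belong to a cell before or after the step.

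Two intervals joined by an edge form a tree whose links have length at most 3 in $G$. Every permutation of an $N$-node tree is a product of $3N$ matchings of swaps [11]. So one step takes $O(b^2)$ rounds. After $2L$ steps, swap the partners inside their cells and undo all the moves. The net effect is exactly the transpositions of the batch, at cost $O(Lb^2)$.

(c) Put each block in rank normal form. The layer becomes a product of $O(1)$ permutations, a diagonal matrix, and two matrices as in (a). □

Next we borrow occupied nodes as workspace, using the commutator technique of Ben-Or and Cleve [12]. Write $\mathcal C_k$ for $\mathcal M_G^{(k)}$. In Section III-D it will instead denote the closure of this set over $\mathbb C$. In both cases $\mathcal C_k\mathcal C_l\subset\mathcal C_{k+l}$, and $\mathcal C_k$ is stable under transposition and under multiplication by diagonal matrices.

Cut $\mathcal V$ into $n'=\lfloor n/3\rfloor$ groups of three consecutive nodes, with any leftover nodes joining the last group. For $1\le a\le5$, let $R_a$ be the $n\times n'$ matrix whose $g$-th column indicates the $a$-th node of group $g$, or is zero if there is none. Then $\sum_aR_aR_a^T=I$, $R_a^TR_b=0$ for $a\ne b$, and $R_a^TR_a=I$ for $a\le3$. For an $n'\times n'$ matrix $x$ and an $n\times n$ matrix $A$, put
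$$E_{ab}(x)=R_axR_b^T,\qquad A_{ab}=R_a^TAR_b,$$
$$\gamma(x)=\min\{k\ge1: I+E_{12}(x)\in\mathcal C_k\},\qquad \gamma(A)=\max_{a,b}\gamma(A_{ab}).$$

**Lemma 2.** Parts (i)–(iii) hold for matrices of either size.

(i) $\gamma(A+B)\le\gamma(A)+\gamma(B)$, $\gamma(tA)\le\gamma(A)$ for scalars $t$, and $\gamma(A^T)=O(\gamma(A))$.

(ii) $\gamma(AB)=O(\gamma(A)+\gamma(B))$.

(iii) A matrix of bandwidth at most $b\ge1$ has $\gamma=O(b)$. An $s$-layer has $\gamma=O(s+\rho)$.

(iv) If $A$ is supported on $\mathcal P\times\mathcal Q$ for disjoint $\mathcal P,\mathcal Q\subset\mathcal V$, then $I+A\in\mathcal C_{O(\gamma(A))}$.

*Proof.* Permutations inside the groups take $O(1)$ rounds. Part (i) follows by multiplying the matrices $I+E_{12}(\cdot)$, conjugating by a diagonal matrix, and transposing. Part (ii) follows from $(AB)_{ab}=\sum_cA_{ac}B_{cb}$ and
$$(I+E_{13}(x))(I+E_{32}(y))(I-E_{13}(x))(I-E_{32}(y))=I+E_{12}(xy).$$

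For (iii), a matrix of bandwidth $b$ is a sum of two matrices that are block diagonal on staggered intervals of length $2b$, so Lemma 1(a) applies. If $x$ is an $s$-layer, then $I+E_{12}(x)$ is a $2s$-layer.

For (iv), we have $I+A=\prod_{a,b}(I+E_{ab}(A_{ab}))$. The nodes of $\mathcal P$ in position $a$ and those of $\mathcal Q$ in position $b$ form disjoint sets, each with at most one node per group. A permutation $\Pi$ inside the groups moves them to positions 1 and 2, so that
$$\Pi\,E_{ab}(A_{ab})\,\Pi^{-1}=E_{12}(A_{ab}).\tag{1}$$
This proves (iv). □

Call a matrix $X$ *$s$-structured* if $\operatorname{rank}(\Lambda X-X\Lambda')\le s$ for some diagonal matrices $\Lambda,\Lambda'$, in each of which no value occurs more than $s$ times. This is a Cauchy-like displacement structure [13].

**Lemma 3.** Let $s\ge\sqrt n$ be an integer. Let the $n\times n$ matrix $X$ be, up to permutations and zero padding, a direct sum of $p_i\times q_i$ blocks. Suppose that either

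(a) every block is $s$-structured, or

(b) $\sum_i\max(p_i,q_i)^2\le sn$.

Then $\gamma(X)=O(s+\rho)$.

*Proof.* It suffices to write $X$ as a product of five $O(s)$-layers whose dimensions are all $O(n)$. Cutting the inner index sets into pieces of size at most $n$ then gives a sum of $O(1)$ products of $n\times n$ layers, and Lemma 2 applies.

Blocks with $p+q\le s$ are layers already. Consider a block $X_0$ with $p+q>s$, and put $p'=\lceil p/s\rceil$ and $q'=\lceil q/s\rceil$. Both are at most $s$.

In case (b), cut $X_0$ into tiles of size at most $s\times s$. One layer makes $p'$ copies of each input, a second applies the tiles, and a third adds the $q'$ contributions to each output. The inner dimensions are at most $sp'q'\le4(p+q)^2/s$, and these sum to $O(n)$ over the blocks.

In case (a), list the rows so that equal entries $\lambda_i$ of $\Lambda$ are consecutive, and deal them cyclically into $s$ piles. Each pile has at most $p'$ rows, with distinct $\lambda_i$. Choose distinct real numbers $z_1,\dots,z_{p'},z'_1,\dots,z'_{q'}$ that do not occur in $\Lambda$ or $\Lambda'$.

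Let $V$ be the direct sum, over the piles, of the invertible Cauchy matrices $(1/(\lambda_i-z_j))$, where $j$ runs up to the size of the pile. Let $Z$ be the diagonal matrix of the column labels $z_j$. Then $\Lambda V-VZ$ is a direct sum of at most $s$ all-ones matrices. Define $V',Z'$ in the same way from $\Lambda'$ and the $z'_j$. The matrix $Y=V^{-1}X_0V'$ satisfies
$$V(ZY-YZ')=(\Lambda X_0-X_0\Lambda')V'+X_0(\Lambda'V'-V'Z')-(\Lambda V-VZ)Y .$$
So $ZY-YZ'=FH$ with inner dimension $3s$.

Let $F_i$ consist of the rows of $F$ labelled $z_i$, and $H_j$ of the columns of $H$ labelled $z_j'$. There are at most $s$ of each. The corresponding block of $Y$ is $F_iH_j/(z_i-z'_j)$. With the $p'\times q'$ matrix $C=(1/(z_i-z'_j))$, we obtain
$$X_0=V\Big(\bigoplus_iF_i\Big)(C\otimes I_{3s})\Big(\bigoplus_jH_j\Big)V'^{-1}.$$
These are five $3s$-layers of dimensions $O(p+q)$. □

**Lemma 4.** If, in addition, $X$ is invertible, then $X$ takes $O((s+\rho)\log n)$ rounds.

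*Proof.* We use recursive block elimination, as in [14]. The blocks of $X$ are square and invertible. Permute the rows of each block $X_0$ of size $p>1$ so that its leading $\lceil p/2\rceil\times\lceil p/2\rceil$ submatrix $P$ is invertible, and write
$$X_0=\begin{pmatrix}I&0\\L&I\end{pmatrix}\begin{pmatrix}P&0\\0&Q\end{pmatrix}\begin{pmatrix}I&R\\0&I\end{pmatrix}.$$
Doing this in all blocks at once factors $X$ into permutations and three direct sums. Each of these inherits condition (b) if $X$ satisfies it.

In case (a), put $\Gamma=\Lambda X_0-X_0\Lambda'$ and split $\Lambda,\Lambda'$ conformally. The submatrix $P$ is $s$-structured, and direct multiplication gives
$$\begin{aligned}
\Lambda_2L-L\Lambda_1&=\begin{pmatrix}-L&I\end{pmatrix}\Gamma\begin{pmatrix}I\\0\end{pmatrix}P^{-1},\\
\Lambda_1'R-R\Lambda_2'&=P^{-1}\begin{pmatrix}I&0\end{pmatrix}\Gamma\begin{pmatrix}-R\\I\end{pmatrix},\\
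\Lambda_2Q-Q\Lambda_2'&=\begin{pmatrix}-L&I\end{pmatrix}\Gamma\begin{pmatrix}-R\\I\end{pmatrix}.
\end{aligned}$$
So (a) is inherited as well.

The two triangular factors take $O(s+\rho)$ rounds by Lemmas 3 and 2(iv). Repeat on the middle factor. It becomes diagonal after $O(\log n)$ repetitions. □

### B. Proof of Theorem 1

Put $r=2w$ and $s=\lceil\sqrt n\rceil+2r$. We construct an orthogonal eigenvector matrix $U_{\mathcal W}$ of the principal submatrix $S_{\mathcal W}$ by divide and conquer [15], [16]. Sets with at most one node are trivial.

Otherwise take $\mathcal W=\mathcal A\cup\mathcal B\cup\mathcal X$ as in Definition 3. The matrix $S_{\mathcal W}$ differs from $S_{\mathcal A}\oplus S_{\mathcal B}\oplus0$ by a symmetric matrix of rank at most $r$. With $Q=U_{\mathcal A}\oplus U_{\mathcal B}\oplus I$, we can therefore write
$$Q^TS_{\mathcal W}Q=\Lambda+FCF^T,$$
where $\Lambda$ is diagonal, $C$ is symmetric and $F$ has $r$ columns.

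For each value in $\Lambda$, split the corresponding nonzero rows of $F$ into bundles of $2r$, the last possibly smaller. An orthogonal transformation of each bundle leaves at most $r$ of its rows nonzero. Such a pass is a $2r$-layer commuting with $\Lambda$. For $j\ge1$, it reduces a count of at most $2^jr$ nonzero rows to at most $2^{j-1}r$.

After $O(\log n)$ passes we have an orthogonal $R$ such that $R^TF$ is supported on a set of rows $\mathcal J$, and no value occurs more than $r$ times in $\Lambda_{\mathcal J}$. Thus
$$R^TQ^TS_{\mathcal W}QR=(\Lambda_{\mathcal J}+N)\oplus\Lambda_{\mathcal W\setminus\mathcal J},\qquad \operatorname{rank}N\le r .$$

Write $\Lambda_{\mathcal J}+N=X\Lambda'X^T$ with $X$ orthogonal. A perturbation of rank $r$ increases a multiplicity by at most $r$, so no value occurs more than $2r$ times in $\Lambda'$. Also $\Lambda_{\mathcal J}X-X\Lambda'=-NX$. Hence $X$ is $s$-structured, and we set
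$$U_{\mathcal W}=QR\,(X\oplus I).$$

The recursion has depth $O(\log n)$, and the sets at one depth are disjoint. At each depth, the direct sum of the matrices $R$ takes $O((s+\rho)\log n)$ rounds by Lemma 1(c). The same holds for the direct sum of the matrices $X$, padded by the identity, by Lemma 4. So $U=U_{\mathcal V}$ takes $O((s+\rho)\log^2n)$ rounds, and so do $U^T$ and $UBU^T$ for diagonal $B$.

For a general shift-invariant filter, write each block of $B$ as a diagonal matrix between two invertible matrices. Apply Lemma 4 in case (b), with $s=\lceil\sqrt n+\mu\rceil$. The bound on $\rho$ is Lemma 1(b). □

### C. Optimality

The terms $\mu$ and $\beta$ are both necessary.

**Theorem 2 (Lower bounds).** For exact implementation:

(a) For every shift, some shift-invariant filter needs at least $\mu/(\Delta+1)$ rounds.

(b) For every shift $S$ outside a proper algebraic subset of the space of shifts, some power of $S$ needs at least $\beta$ rounds.

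*Proof.* (a) The set $\mathcal M_G^{(k)}$ is a polynomial image of a space of dimension at most $k(\Delta+1)n$. It cannot contain a linear space of larger dimension.

(b) Let $\mathcal A$ attain $\beta$, with $j=|\mathcal A|\le n/2$, and let $\bar{\mathcal A}$ be its complement. Both sides induce connected graphs. Indeed, if one side split into two parts with no edge between them, then $\partial$ would be additive over the parts, while $t(n-t)$ is strictly subadditive. One part would have a larger ratio.

The rank of the block $M_{\bar{\mathcal A}\mathcal A}$ is subadditive under products, and is at most $\partial(\mathcal A)$ for $M\in\mathcal M_G$. So if $(S^j)_{\bar{\mathcal A}\mathcal A}$ has rank $j$, then $S^j$ needs at least $j/\partial(\mathcal A)\ge\beta$ rounds. The minors of this block are polynomials in $S$, so it suffices to find one such shift.

Every tree with root $u$ supports a symmetric matrix for which the unit vector $\delta_u$ is cyclic. By induction, take such matrices on the subtrees of the children, and add multiples of $I$ to make their spectra disjoint. The sum of the children's unit vectors is then cyclic for the direct sum. Joining the children to $u$ with unit weights makes $\delta_u$ cyclic.

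Take an edge $uv$ with $u\in\mathcal A$ and $v\in\bar{\mathcal A}$. Use these matrices on spanning trees of the two sides, rooted at $u$ and $v$, and give $uv$ weight one. Orthonormalize the Krylov sequences of $\delta_u$ and $\delta_v$ within their respective sides, and list the first basis backwards. In the combined basis, $S$ is tridiagonal with nonzero subdiagonal. Rows $j+1,\dots,2j$ and columns $1,\dots,j$ of $S^j$ then form a triangular matrix with nonzero diagonal. The change of basis respects the cut, so the rank is $j$. □

A generic shift has simple spectrum, hence $\mu=1$. Together with Remark 2, this gives the following.

**Corollary 1.** On a planar graph of bounded degree, every polynomial filter takes $O(\beta\log^5n)$ rounds, and every shift-invariant filter takes $O((\beta+\mu)\log^5n)$ rounds. For almost every shift, the least $k$ for which $\mathcal M_G^{(k)}$ contains all shift-invariant filters satisfies
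$$\beta\le k\le O(\beta\log^5n).$$

### D. Graphs without small separators

On an expander, $w$ is of order $n$ and Theorem 1 gives no saving. A block Krylov method [17] does not need separators, but it keeps a full Krylov vector alongside the data, and we have no room for that. We replace the stored vector by a recursion on powers of $S$.

**Theorem 3 (All bounded-degree graphs).** Let $S$ be a shift, $M$ a shift-invariant filter, and $0<\varepsilon<1/2$. With complex coefficients, there is $\tilde M\in\mathcal M_G^{(k)}$ with $\|\tilde M-M\|\le\varepsilon\|M\|$ and
$$k=(\sqrt n+\beta+\mu)\,2^{O(\sqrt{\log(n/\varepsilon)})}.$$
For polynomial filters, the term $\mu$ can be omitted.

*Proof.* From now on $\mathcal C_k$ is the closure of $\mathcal M_G^{(k)}$ over $\mathbb C$, and $D_{\mathcal J}$ is the coordinate projection onto $\mathcal J$.

*Step 1: if all edge weights of $S$ are nonzero and $f$ has degree at most $d\ge1$, then $\gamma(f(S))=O(d)$.*

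The polynomial $1+t^2f$ splits into linear factors, so $I+t^2f(S)\in\mathcal C_d$. For disjoint $\mathcal P,\mathcal Q$, let $\Theta$ be diagonal with entries $t^{-1}$ on $\mathcal P$, $t$ on $\mathcal Q$, and 1 elsewhere. Then
$$\lim_{t\to0}\Theta\big(I+t^2f(S)\big)\Theta^{-1}=I+D_{\mathcal P}f(S)D_{\mathcal Q}\in\mathcal C_d .$$
Given a set $\mathcal J$, take for $\mathcal P$ the nodes of its complement $\bar{\mathcal J}$ in position $a$, and for $\mathcal Q$ the nodes of $\mathcal J$ in position $b$. By (1),
$$\gamma\big(D_{\bar{\mathcal J}}f(S)D_{\mathcal J}\big)=O(d).\tag2$$

Partition $\mathcal V$ into $O(1)$ classes $\mathcal J$, each with pairwise distances at least 3. Any $A\in\mathcal M_G$ is a diagonal matrix plus $\sum_{\mathcal J}D_{\bar{\mathcal J}}AD_{\mathcal J}$. The same limit, applied to $I+t^2A$, therefore gives $\gamma(A)=O(1)$.

For each $v$ in a class $\mathcal J$, choose a neighbor $v'$, and let
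$$L=\sum_{v\in\mathcal J}\delta_v\delta_{v'}^T/S_{v'v}\in\mathcal M_G .$$
The spacing of $\mathcal J$ gives $LSD_{\mathcal J}=D_{\mathcal J}$ and $L=LD_{\bar{\mathcal J}}$. Hence
$$D_{\mathcal J}f(S)D_{\mathcal J}=L\,\big(D_{\bar{\mathcal J}}Sf(S)D_{\mathcal J}\big)-LS\,\big(D_{\bar{\mathcal J}}f(S)D_{\mathcal J}\big).$$
By (2) and Lemma 2, this matrix also has $\gamma=O(d)$. Summing both kinds of term over the classes proves the claim.

*Step 2: every shift has an orthogonal eigenvector matrix $U$ with*
$$\gamma(U)\le T_0:=\sqrt n\,2^{O(\sqrt{\log n})}+O(\rho).$$

Let $\kappa=2^{\lceil\sqrt{\log_2n}\rceil}$, and let $m=\kappa^h$ be the least power of $\kappa$ with $m\ge\sqrt n$. Then $h=O(\sqrt{\log n})$ and $m\le\kappa\sqrt n$. Cut $\mathcal V$ into intervals of $m$ nodes, the last possibly shorter. There are at most $m$ intervals. Let $Z\delta_v=\delta_{v+1}$ when $v$ and $v+1$ share an interval, and $Z\delta_v=0$ otherwise. Define
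$$F_j=\sum_{t=0}^{j-1}S^tZ^t,\qquad F'_j=\sum_{t=0}^{j-1}S^t(Z^T)^{j-1-t},\qquad K=F'_m+S^{m-1}(F_m-I).$$
On an interval with nodes $v_0,v_1,\dots$, this gives
$$K\delta_{v_j}=S^{m-1-j}\sum_iS^i\delta_{v_i}.\tag3$$

If $S$ is diagonal with distinct positive entries, $K$ is a direct sum of scaled Vandermonde matrices and is invertible. So the shifts with invertible $K$, simple spectrum and nonzero edge weights are dense. It suffices to treat these shifts, because the orthogonal group is compact and the condition $\gamma(U)\le T_0$ is closed.

We have
$$F_{\kappa j}=\sum_{i=0}^{\kappa-1}S^{ij}F_jZ^{ij},\qquad F'_{\kappa j}=\sum_{i=0}^{\kappa-1}S^{ij}F'_j\,(Z^T)^{(\kappa-1-i)j}.$$
By Step 1 and Lemma 2, $\gamma(F_{\kappa j})\le C\kappa\,(\gamma(F_j)+\kappa j)$ for a constant $C$, and likewise for $F'$. The ratios $g_i=\gamma(F_{\kappa^i})/\kappa^i$ thus satisfy $g_0=O(1)$ and $g_{i+1}\le C(g_i+\kappa)$. It follows that
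$$\gamma(K)\le m\kappa\,2^{O(h)}=\sqrt n\,2^{O(\sqrt{\log n})}.$$

Let $Y$ be the permutation that completes $Z^T$ to a cycle on each interval. By (3), $SK-KY$ vanishes outside the first column of each interval, so its rank is at most $m$. Write $Y=\Phi\Omega\Phi^{-1}$, where $\Phi$ is a direct sum of discrete Fourier matrices. No value occurs more than $m$ times in the diagonal matrix $\Omega$. The matrix $X=(K\Phi)^{-1}U$ satisfies
$$\Omega X-X\Lambda=\Phi^{-1}K^{-1}(KY-SK)K^{-1}U,$$
so it is $m$-structured. Apply Lemmas 2 and 3 to $U=K\Phi X$.

*Step 3: decomposition into square-zero matrices.*

Put $T=T_0+\mu$. Call $N$ *tame* if $N^2=0$, $\|N\|=O(1)$, and $I+tN\in\mathcal C_{O(T)}$ for all $t\in\mathbb C$. We show that every traceless Hermitian $H$ that commutes with $S$ and has $\|H\|\le1$ is a sum of $O(1)$ tame matrices.

Write $H=VDV^*$, where $D$ is real diagonal, $V=UW$, and $W$ is unitary with one block for each eigenvalue of $S$. By Lemmas 2 and 3(b), both $V$ and $V^*$ have $\gamma=O(T)$.

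The entries of $D$ sum to zero. Order them so that all partial sums lie in $[-1,1]$, by choosing an entry of the opposite sign whenever the current sum is nonzero. Then $D=\Sigma-\Pi^{-1}\Sigma\Pi$, where $\Sigma$ is the diagonal matrix of partial sums and $\Pi$ is a cyclic permutation. Hence
$$H=[X,Y]:=XY-YX,\qquad X=V\Sigma\Pi V^*,\quad Y=V\Pi^{-1}V^*.$$
Both $X$ and $Y$ have norm at most 1 and $\gamma=O(T)$.

By Lemma 2, $E_{ab}(x)$ is tame whenever $a\ne b$, $\|x\|=O(1)$ and $\gamma(x)=O(T)$. A commutator of tame matrices is a sum of two tame matrices, since
$$2[N',N]=(I+N')N(I-N')-(I-N')N(I+N').$$
The claim now follows from three identities:
$$H=\sum_{a\ne b}E_{ab}(H_{ab})+\sum_{a\ge2}\big[E_{a1}(H_{aa}),E_{1a}(I)\big]+E_{11}\Big(\sum_aH_{aa}\Big),$$
$$\sum_aH_{aa}=\sum_{a,b}[X_{ab},Y_{ba}],$$
$$E_{11}([x,y])=[E_{12}(x),E_{21}(y)]-[E_{12}(yx),E_{21}(I)].$$
If $H$ is a polynomial in $S$, we may take $W=I$ and $T=T_0$.

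*Step 4: exponentiation.*

Assume $\|M\|=1$ and put $\ell=\log(3/\varepsilon)$. Within each eigenspace of $S$, raise the singular values of $M$ below $\varepsilon/3$ to $\varepsilon/3$. This changes $M$ by at most $\varepsilon/3$. By the polar decomposition, the result is $c\,e^{iH_1}e^{H_2}$, where $|c|\le1$ and the $H_j$ are traceless Hermitian matrices of norm $O(\ell)$ that commute with $S$. If $M$ is a polynomial filter, the $H_j$ can be chosen to be polynomials in $S$.

Let $A$ be $iH_1$ or $H_2$. By Step 3, $A$ is a sum of $O(1)$ matrices $N_j$ with $\sum_j\|N_j\|\le\theta$, where $1\le\theta=O(\ell)$, and with
$$e^{tN_j}=I+tN_j\in\mathcal C_{O(T)}\quad\text{for all }t.$$

For each $p\ge1$, Suzuki's formula [18] gives a product $\Psi(t)$ of factors $e^{\alpha tN_j}$ whose Taylor series agrees with that of $e^{tA}$ through order $2p$. Each coefficient satisfies $|\alpha|\le1$, and each $N_j$ occurs at most $5^p$ times.

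Take $r=\lceil10^p\theta\rceil$. At $t=1/r$, the terms of order $i$ in both series have norm at most $2^{-pi}/i!$. Therefore
$$\|\Psi(1/r)-e^{A/r}\|\le\eta:=2^{-2p^2},\qquad \|\Psi(1/r)^r-e^A\|\le r\eta\,e^{\theta+r\eta}.$$
For some $p=O(\sqrt\ell)$, the last bound is at most $\varepsilon e^{-\theta}/9$. The product of the two approximations, multiplied by $c$, is then within $2\varepsilon/3$ of $M$. It lies in $\mathcal C_k$ with
$$k=O(5^prT)=T\,2^{O(\sqrt\ell)}.$$
Choose $\tilde M\in\mathcal M_G^{(k)}$ within $\varepsilon/3$ of it, and use $\rho=O(\beta\log^3n)$. □

## IV. A simple example

Let $G$ be the $\sqrt n\times\sqrt n$ grid, and let $S$ be its Laplacian for arbitrary positive edge weights. Here $w=O(\sqrt n)$, and $\rho=O(\sqrt n)$ by [11]. An eigenvector that vanishes on the first row vanishes on every subsequent row, so $\mu\le\sqrt n$.

By Theorem 1, every shift-invariant filter takes $O(\sqrt n\log^2n)$ rounds. This is optimal up to the logarithms for every choice of weights. All entries of the Tikhonov filter $(I+S)^{-1}$ are positive, so it needs at least the diameter, which is $2\sqrt n-2$ rounds.

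For comparison, suppose that the spectrum is simple, and consider a nontrivial ideal low-pass filter $h(S)$. The polynomial $h$ equals 1 at the first $j$ eigenvalues and 0 at the other $n-j$. By Rolle's theorem, $h'$ has at least $n-2$ zeros. The polynomial recursion therefore takes $n-1$ rounds. The general bound of [1] is of order $n^{5/2}$.

On the cubic grid, $w=O(n^{2/3})$ and $\beta=O(n^{1/3})$. Every polynomial filter then takes $O(n^{2/3}\log^2n)$ rounds exactly. With complex coefficients, $n^{1/2+o(1)}$ rounds suffice for any fixed inverse-polynomial error.

## V. Conclusions and discussions

On bounded-degree planar graphs and for almost every shift, the worst-case cost of shift-invariant filtering equals the bottleneck ratio up to logarithmic factors. The upper bounds do not depend on the order of the filter or on spectral gaps, and they need no shift-enabled condition [5].

The closest earlier work concerns centralized computation. Cuppen's method [15] builds eigenvectors from low-rank updates, and Fernández-Menduiña, Pavez and Ortega [16] use this idea to factor the graph Fourier transform into Cauchy matrices, one for each cut edge. Eberly et al. [17] factor sparse inverses through block Krylov and block Hankel matrices, which is the model for Step 2 of Theorem 3. Le Magoarou, Gribonval and Tremblay [19] compute approximate sparse factorizations of the transform numerically. These factorizations do not restrict their factors to the edges of the graph. Two further ideas are borrowed: the multiway recursion in Step 2 is in the spirit of Bennett's reversible simulation [20], and limits were used to save registers in [21].

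Several restrictions remain. The coefficients are designed offline from the whole shift, and we have not bounded their size or their sensitivity to rounding. Theorem 3 is approximate and uses complex numbers, and we do not know whether its bound holds exactly over the reals. We also do not know whether the term $\sqrt n$ is necessary when $\beta$ and $\mu$ are small.

## References

[1] S. Cheng, "Implementing distributed graph filters by elementary matrix decomposition," arXiv preprint, 2019.

[2] A. Sandryhaila and J. M. F. Moura, "Discrete signal processing on graphs," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[3] S. Segarra, A. G. Marques, and A. Ribeiro, "Optimal graph-filter design and applications to distributed linear network operators," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[4] M. Coutino, E. Isufi, and G. Leus, "Advances in distributed graph filtering," *IEEE Trans. Signal Process.*, vol. 67, 2019.

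[5] L. Chen, S. Cheng, V. Stankovic, and L. Stankovic, "Shift-enabled graphs: Graphs where shift-invariant filters are representable as polynomials of shift operations," *IEEE Signal Process. Lett.*, vol. 25, 2018.

[6] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs," *SIAM J. Appl. Math.*, vol. 36, 1979.

[7] J. J. Karaganis, "On the cube of a graph," *Canad. Math. Bull.*, vol. 11, 1968.

[8] A. H. Sameh and D. J. Kuck, "On stable parallel linear system solvers," *J. ACM*, vol. 25, 1978.

[9] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, vol. 46, 1999.

[10] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[11] N. Alon, F. R. K. Chung, and R. L. Graham, "Routing permutations on graphs via matchings," *SIAM J. Discrete Math.*, vol. 7, 1994.

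[12] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.*, vol. 21, 1992.

[13] I. Gohberg, T. Kailath, and V. Olshevsky, "Fast Gaussian elimination with partial pivoting for matrices with displacement structure," *Math. Comp.*, vol. 64, 1995.

[14] R. R. Bitmead and B. D. O. Anderson, "Asymptotically fast solution of Toeplitz and related systems of linear equations," *Linear Algebra Appl.*, vol. 34, 1980.

[15] J. J. M. Cuppen, "A divide and conquer method for the symmetric tridiagonal eigenproblem," *Numer. Math.*, vol. 36, 1981.

[16] S. Fernández-Menduiña, E. Pavez, and A. Ortega, "L2G-Net: Local to global spectral graph neural networks via Cauchy factorizations," arXiv:2602.18837, 2026.

[17] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard, "Faster inversion and other black box matrix computations using efficient block projections," in *Proc. ISSAC*, 2007.

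[18] M. Suzuki, "General theory of fractal path integrals with applications to many-body theories and statistical physics," *J. Math. Phys.*, vol. 32, 1991.

[19] L. Le Magoarou, R. Gribonval, and N. Tremblay, "Approximate fast graph Fourier transforms via multi-layer sparse approximations," arXiv:1612.04542, 2016.

[20] C. H. Bennett, "Time/space trade-offs for reversible computation," *SIAM J. Comput.*, vol. 18, 1989.

[21] K. Bringmann, C. Ikenmeyer, and J. Zuiddam, "On algebraic branching programs of small width," *J. ACM*, vol. 65, 2018.
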